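# How Often Is Sharpness-Aware Minimization Trapped at a Saddle Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can turn a saddle point into an attractor, yet it usually trains models well. We determine how likely SAM is to be trapped from a random initialization. We study the normalized discrete-time algorithm, with momentum and small mini-batch errors, on nonconvex losses in any dimension. For a generic loss and a small learning rate, the trapping probability is $\Theta(\rho^{D})$. Here $\rho$ is the perturbation radius and $D$ is the smallest Lyapunov (Kaplan–Yorke) dimension of a saddle, an explicit function of its Hessian spectrum. Outside an event of the same order, SAM settles at a local minimum. In this regime, mini-batch noise does not change the exponent and momentum can only lower it. Symmetry can make trapping far more frequent. In $n$-dimensional phase retrieval, SAM passes from success to failure at a radius of about $n^{-1/4}$, whereas gradient descent succeeds almost surely.

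## 1. Introduction

SAM (Foret et al., 2021) evaluates the gradient at a perturbed weight, placed at distance $\rho$ in the ascent direction. Kim, Park, Choi and Lee (2023) found that this perturbed weight can cross the boundary between two basins and pull the iterate back toward the saddle between them. They proved that the saddle can become an attractor and suggested momentum and small batches as remedies. They left open how this failure fits with the practical success of SAM.

The answer depends on how often the attractor is reached. Gradient descent converges to a nondegenerate saddle with probability zero (Lee et al., 2016). For SAM, the one-dimensional experiment of Kim et al. gives a trapping frequency close to $0.4\rho$. It is natural to guess that SAM always captures a band of width $\rho$ around the basin boundary.

We show that this guess fails in both directions, and we find the correct law. Our contributions are the following.

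- On every loss with nondegenerate critical points, SAM settles at a local minimum except with probability polynomially small in $\rho$ and the mini-batch error.
- On a generic loss, we determine the trapping probability up to a constant factor. In dimension at least two, it is $o(\rho)$.
- We compute how momentum and small mini-batch errors affect the exponent.
- We show that symmetry can make the exponent arbitrarily small, and can make trapping the typical outcome in high dimension.

## 2. Background

Let $\ell:\mathbb R^n\to\mathbb R$ be the training loss and $\ell_t$ the mini-batch loss at step $t$. SAM with learning rate $\eta>0$, momentum $\gamma\in[0,1)$ and $m_0=0$ is

$$
w_t^p=w_t+\rho\frac{\nabla\ell_t(w_t)}{|\nabla\ell_t(w_t)|},\qquad m_{t+1}=\gamma m_t+\nabla\ell_t(w_t^p),\qquad w_{t+1}=w_t-\eta m_{t+1},\tag{1}
$$

with $0/|0|=0$. The *index* of a critical point is the number of its negative Hessian eigenvalues. A *saddle* is a critical point of positive index, so local maxima count as saddles.

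**Assumption 1.**

1. The loss is $C^\infty$ and tends to infinity at infinity. It has finitely many critical points, all nondegenerate, and at least one saddle.
2. For some $L$, we have $\sup\|\nabla^2\ell\|<L$ and $\eta L\le(1-\gamma)^2/4$.
3. The sequence of $C^2$ functions $(\ell_t)$ is independent of $w_0$, and $|\nabla\ell_t-\nabla\ell|+\|\nabla^2\ell_t-\nabla^2\ell\|\le\sigma$ everywhere.
4. The initial weight $w_0$ has a bounded, compactly supported density, which is bounded away from zero near each saddle.

Full-batch SAM is the case $\sigma=0$. For a constant $C_0$ fixed in the proofs, define

$$
\begin{aligned}
P_{\rm trap}&=\mathbb P\big(\text{for some saddle } d,\ |w_t-d|\le\rho\text{ for all large }t\big),\\
P_{\rm fail}&=1-\mathbb P\big(\text{for some local minimum } s,\ |w_t-s|\le C_0(\rho+\sigma)\text{ for all large }t\big).
\end{aligned}
$$

When $\rho+\sigma$ is small, $P_{\rm trap}\le P_{\rm fail}$.

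Let $d$ be a saddle of index $k$ with Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $e^{\chi_i}$ be the larger root of

$$
\zeta^2-(1+\gamma-\eta\lambda_i)\zeta+\gamma=0 .\tag{2}
$$

Assumption 1 makes this root real and larger than $\sqrt\gamma$. Without momentum it equals $1-\eta\lambda_i$. We have $\chi_1\ge\dots\ge\chi_n$, and exactly the first $k$ are positive. Put $\Lambda_j=\chi_1+\dots+\chi_j$ and

$$
D(d)=\min_{\tau\ge0}\sum_{i=1}^n(1+\tau\chi_i)_+,\qquad D=\min_{d\text{ saddle}}D(d).\tag{3}
$$

If $\Lambda_n\ge0$, then $D(d)=n$. Otherwise let $J$ be the first index with $\Lambda_J<0$. The minimum is then attained at $\tau=1/|\chi_J|$, and

$$
D(d)=J-1+\frac{\Lambda_{J-1}}{|\chi_J|}.
$$

This is the Lyapunov dimension of Kaplan and Yorke (1979), evaluated at a fixed point.

## 3. Related Work

Bartlett et al. (2023) and Wen et al. (2023) describe SAM on convex quadratics and near minima. Si and Yun (2023) and Adly and Le (2026) study the stationarity error caused by a fixed radius. Bounds on that error do not distinguish minima from saddles. Park et al. (2025) construct non-stationary attractors of SAM at large radii.

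Almost sure saddle avoidance is known for gradient descent and momentum methods (Lee et al., 2016; O'Neill and Wright, 2019). Recent extensions include Chae and Kim (2026) and Qiu et al. (2026). These arguments show that a set is null, whereas we must measure a set of positive volume.

Du et al. (2017) showed that chains of saddles can slow gradient descent exponentially, and Theorem 3(a) uses the same focusing effect. Power laws governed by eigenvalue ratios also arise for noisy planar heteroclinic networks (Bakhtin et al., 2022). The planar reduction in Theorem 3(b) is familiar from Chen et al. (2019).

Our proofs use several classical ideas:

- volume growth in intermediate dimensions (Douady and Oesterlé, 1980);
- summable perturbations of linear systems (Benzaid and Lutz, 1987);
- the boundary value problem of Shilnikov (1967);
- the Lambda Lemma and Kupka–Smale transversality (Palis and de Melo, 1982);
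- the fact that momentum follows the weights at small learning rates (Kovachki and Stuart, 2021).

**Comparison to Kim et al. (2023) and Compagnoni et al. (2023).** These are the closest works. Both prove local attraction to a saddle for the unnormalized continuous-time dynamics at large radii. Compagnoni et al. also prove it for the normalized flow on a quadratic at every radius. Our Lemma 3 is a discrete version of that last fact. Neither paper proves a rate for the probability of reaching the attractor. To our knowledge, no such rate was known for SAM on general nonconvex losses.

## 4. Main Results

We first give bounds valid for every loss satisfying Assumption 1 (Section 4.1). We then identify the exact order for generic losses (Section 4.2) and examine momentum and batch size (Section 4.3). Finally, we study symmetric losses (Section 4.4).

Unless stated otherwise, constants may depend on $\ell,L,\eta,\gamma$ and the initial density. They never depend on $\rho$, $\sigma$ or the mini-batches. The threshold $\eta_0>0$ depends only on $L$, $\gamma$ and the smallest absolute Hessian eigenvalue at a saddle.

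### 4.1. Asymptotic Behavior of SAM from Random Initialization

**Theorem 1 (Polynomial bounds).** *Let Assumption 1 hold. There are $C_0,C,c,\alpha>0$ such that, for all sufficiently small $\rho+\sigma>0$:*

*(a) $P_{\rm fail}\le C(\rho+\sigma)^\alpha$.*

*(b) If $\eta\le\eta_0$ and $\sigma\le c\rho$, then $P_{\rm trap}\ge c\rho^{D}$.*

*Proof.* See Appendix A.

To see where $D$ comes from, linearize gradient descent at a saddle. The nearby points that are within distance $\rho$ after $T$ steps form, roughly, a box with sides $\min\{1,\rho e^{-\chi_iT}\}$. A longer wait admits more points in the stable directions and fewer in the unstable ones. With $T=\tau\log(1/\rho)$, the largest of these boxes has volume $\rho^{D(d)}$.

### 4.2. Lyapunov Dimension Determines Trapping Probability

Two things stand between this calculation and an upper bound. The box can be much thinner than a single SAM perturbation. In addition, earlier saddles can compress the law of the iterates onto a set of small dimension. The following condition controls the direction of that compression.

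Let $f$ be the map (1) with $\rho=\sigma=0$. It acts on weights if $\gamma=0$ and on weight–momentum pairs otherwise. Write $W^s(d)$ and $W^u(d)$ for the stable and unstable manifolds of a saddle $d$ of index $k$. For $k\le j\le n$, define

$$
W^j(d)=\Big\{x\in W^s(d):\ \limsup_{t\to\infty}\tfrac1t\log|f^t(x)-d|<\chi_j\Big\}.
$$

If the $\lambda_i$ are distinct, this is the strong stable manifold of codimension $j$. In particular, $W^k(d)=W^s(d)$. We call the loss *transversal* if:

- **(T1)** At each saddle, the $\lambda_i$ are distinct and every $\Lambda_j$ is nonzero.
- **(T2)** For distinct saddles $d'$ and $d$, the manifold $W^u(d')$ is transverse to every $W^j(d)$.

Neither condition involves $\rho$. Condition (T2) is vacuous when there is only one saddle.

**Theorem 2 (Trapping law).** *Let Assumption 1 hold and let $\ell$ be transversal. For all sufficiently small $\rho+\sigma>0$,*

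$$
P_{\rm fail}\le C(\rho+\sigma)^{D}.
$$

*Consequently, if $\eta\le\eta_0$ and $\sigma\le c\rho$, then*

$$
c\rho^{D}\le P_{\rm trap}\le P_{\rm fail}\le C\rho^{D}.
$$

**Proposition 1 (Transversality is generic).** *Fix $\eta,\gamma,L$. Among losses satisfying items 1 and 2 of Assumption 1, the transversal ones are dense and residual in the Whitney $C^\infty$ topology.*

*Proofs.* See Appendix A.

For $n=1$ we have $D=1$, in agreement with the experiment of Kim et al. For $n\ge2$ we always have $D>1$. For example, at an index-one saddle with $|\lambda_1|<\lambda_2$,

$$
D(d)\longrightarrow 1+\frac{|\lambda_1|}{\lambda_2}\qquad(\eta\to0).
$$

More generally, $D(d)\ge j$ for small $\eta$ whenever $\lambda_1+\dots+\lambda_j<0$. A saddle with many weakly curved directions therefore has a large exponent, even if only one direction is unstable.

### 4.3. Trapping Probability and Training Tricks

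Theorem 2 holds for each fixed sequence of mini-batches. Hence no batching scheme that is independent of $w_0$ and has $\sigma\le c\rho$ changes the order of the trapping probability. Momentum does change it.

**Corollary 1 (Momentum lowers the exponent).** *Fix $\ell$ and $\eta$. On the range $\eta L\le(1-\gamma)^2/4$, the exponent $D$ is nonincreasing in $\gamma$, and it is strictly decreasing wherever $D<n$. As $\eta\to0$ with $\gamma$ fixed, $D$ tends to a limit independent of $\gamma$.*

*Proof.* See Appendix A.

Thus, wherever the trapping law applies with $D<n$, more momentum makes trapping more likely at small radii. The benefit of momentum found by Kim et al. concerns diffusion driven by noise. It does not carry over to this low-noise regime.

### 4.4. Symmetry Can Make Trapping Typical

**Theorem 3 (Symmetric losses).** *Let $\gamma=\sigma=0$.*

*(a) For each $\theta\in(0,1/4]$, there is a loss on $\mathbb R^2$ satisfying Assumption 1 such that, for every sufficiently small $\eta$, we have $P_{\rm trap}\ge c\rho^{2\theta}$ as $\rho\to0$.*

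*(b) Let $n\ge2$ and $|w^*|=1$, and consider the phase retrieval loss*

$$
\ell(w)=\tfrac14\,\mathbb E_{g\sim\mathcal N(0,I_n)}\big(\langle g,w\rangle^2-\langle g,w^*\rangle^2\big)^2 .
$$

*Let $w_0$ be uniform on the unit sphere. Fix $\eta$ below an absolute constant, and put*

$$
\beta=1+\frac{\log(1+2\eta)}{|\log(1-2\eta)|}.
$$

*Gradient descent converges to $\pm w^*$ almost surely. For SAM and $0<\rho\le\rho_0$,*

$$
c\min\{1,\sqrt n\,\rho^\beta\}\le P_{\rm trap}\le P_{\rm fail}\le C\min\{1,\sqrt n\,\rho^\beta\},
$$

*where $c,C,C_0,\rho_0$ do not depend on $n$. Moreover, $P_{\rm trap}\to1$ if $\sqrt n\,\rho^\beta\to\infty$.*

*Proof.* See Appendix A.

Part (a) shows that Theorem 2 needs transversality and that Theorem 1(a) has no universal exponent. In part (b), $\beta\to2$ as $\eta\to0$, so the critical radius $n^{-1/(2\beta)}$ is about $n^{-1/4}$. With any fixed small radius, SAM fails with probability tending to one as the dimension grows.

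## 5. Limitations and Future Work

Theorems 1 and 2 concern small radii and isolated critical points. Their constants can grow with the dimension, as Theorem 3(b) illustrates. Neural network losses often have manifolds of critical points, and we treat only one such example.

Our step-size condition excludes oscillatory momentum, so Corollary 1 says nothing about $\gamma\to1$ at fixed $\eta$. When the mini-batch error is much larger than $\rho$, we prove only upper bounds.

## 6. Conclusion

For generic losses at small radii, the attraction of SAM to saddles is compatible with its usual success. The chance of being trapped is of order $\rho^D$, and the exponent can be read from the Hessians at the saddles. Symmetry can remove this protection by placing most trajectories very close to a basin boundary.

## Appendix A. Proofs

We condition on $(\ell_t)$ and take $\delta=\rho+\sigma>0$ small. Constants do not depend on time. We write $\mathrm{vol}_j$ for $j$-dimensional Hausdorff measure and $\asymp$ for equality up to constant factors. A *secant* of a set is a difference of two of its points. All sets are Borel.

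### Preliminaries

Put $h=\eta/(1-\gamma)$ and $v=(1-\gamma)m$, so that $hL\le(1-\gamma)/4$. Let $u_t=\nabla\ell_t/|\nabla\ell_t|$ and $G_t(w)=\nabla\ell_t(w+\rho u_t(w))$. One step of SAM is

$$
v'=\gamma v+(1-\gamma)G_t(w),\qquad w'=w-hv'.\tag{4}
$$

The state $x\in\mathbb R^N$ is $w$ if $\gamma=0$ and $(w,v)$ otherwise. Call the map (4) $f_t$. Replacing $G_t$ by $\nabla\ell$ gives the diffeomorphism $f$. We identify its fixed points with the set $Z$ of critical points. The error $e_t=G_t-\nabla\ell$ satisfies $|e_t|\le L\rho+\sigma$, so $|f_t-f|\le C\delta$.

**Energy.** Let $\mathcal E=\ell(w)+\frac{h\gamma}{2(1-\gamma)}|v|^2$. For a step of $f$, substitute $\nabla\ell(w)=(v'-\gamma v)/(1-\gamma)$ into the descent lemma. This gives

$$
\mathcal E(f(x))\le\mathcal E(x)-\tfrac h2|v'|^2-\tfrac{h\gamma}{2(1-\gamma)}|v-v'|^2 .
$$

Thus $\mathcal E$ strictly decreases off $Z$, and every bounded forward or backward orbit of $f$ converges to a point of $Z$.

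Let initial weights range over a fixed ball containing the support of $w_0$ and a neighborhood of $Z$. Choose a sublevel set $\mathcal K$ of $\mathcal E$ at a level strictly above all these initial states. It is compact, and $f_t(\mathcal K)\subset\mathcal K$ for small $\delta$.

**Momentum follows the weights.** Consider two recursions of the form (4) whose gradient terms differ by at most $L|\Delta w|+\varepsilon$. Put $Q=|\Delta v|-2L|\Delta w|-2\varepsilon$. Then

$$
|\Delta v'|\le\gamma Q+(1+\gamma)(L|\Delta w|+\varepsilon),\qquad |\Delta w|\le|\Delta w'|+h|\Delta v'| .
$$

Since $(1+\gamma)hL\le(1-\gamma)/2$, it follows that

$$
Q'\le\tfrac{2\gamma}{1+\gamma}\,Q.\tag{5}
$$

Comparing a SAM orbit with a fixed point $z$ gives

$$
|v_t|\le2L|w_t-z|+2(L\rho+\sigma).\tag{6}
$$

When $\varepsilon=0$, the cone $\mathcal H=\{|\Delta v|\le2L|\Delta w|\}$ is preserved, and within it

$$
|\Delta w'|\ge\tfrac{2}{3-\gamma}|\Delta w|,\qquad\text{where }\tfrac2{3-\gamma}>\sqrt\gamma.\tag{7}
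$$

This applies in particular to tangent vectors under $Df$. If $\gamma=0$, we let $\mathcal H$ be the whole state space.

**Local coordinates.** Near $z\in Z$, use linear coordinates centered at $z$ in which

$$
Df(z)=A=\mathrm{diag}(e^{\chi_1},\dots,e^{\chi_N}),\qquad \chi_1\ge\dots\ge\chi_N .
$$

Each Hessian eigenvector, or *mode*, contributes one of the first $n$ coordinates. If $\gamma>0$, it also contributes a *fast* coordinate, whose multiplier is the smaller root of (2) and is less than $\sqrt\gamma$.

Let $\pi_j$ be the projection onto the first $j$ coordinates, and put

$$
\mathcal C_j(a)=\{\xi:|\xi-\pi_j\xi|\le a|\pi_j\xi|\}.
$$

By (7), $\mathcal H$ meets the fast subspace only at $0$. We rescale the fast coordinates so that $\mathcal H\subset\mathcal C_n(1)$. Open balls $B_z(\cdot)$ are taken in these coordinates.

**Stopping.** Fix a small $r$ and a large $R$. We *stop* an orbit when it first enters some $B_z(R\delta)$. Before that time it is *alive*. Let $\Omega_t$ be the set of alive states at time $t$, and let

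$$
\mu_t(S)=\mathbb P(\text{the orbit is alive at time }t\text{ and }x_t\in S).
$$

At a local minimum, $|f_t(x)|\le(e^{\chi_1}+Cr)|x|+C\delta$ on $B_z(r)$. Hence $B_z(r)$ and $B_z(R\delta)$ are forward invariant. We choose $C_0$ so that an orbit stopped at a minimum does not fail.

For $x\in\Omega_t$, inequality (6) and nondegeneracy give $|\nabla\ell_t(w)|\ge c\,\mathrm{dist}(x,Z)$, provided $R$ is large. For any $\bar x\in\mathcal K$ with weight $\bar w$, we also have

$$
|u_t(w)-u_t(\bar w)|\le\frac{2|\nabla\ell_t(w)-\nabla\ell_t(\bar w)|}{|\nabla\ell_t(w)|},
$$

$$
|e_t(w)-e_t(\bar w)|\le C\delta|w-\bar w|+C\rho|u_t(w)-u_t(\bar w)| .
$$

Therefore

$$
|e_t(w)-e_t(\bar w)|\le\frac{C\delta}{\mathrm{dist}(x,Z)}|w-\bar w|,\tag{8}
$$

with $C$ independent of $r$ and $R$. So $G_t$ is $L$-Lipschitz between alive states when $R$ is large. By (5) and (7), all secants of $\Omega_t$ lie in $\mathcal H$, and $w_0$ is a $Ce^{Ct}$-Lipschitz function of $x_t\in\Omega_t$. Thus

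$$
\mu_t(S)\le Ce^{Ct}\,\mathrm{vol}_n(S)\qquad(S\subset\Omega_t).\tag{9}
$$

A *passage* at $z$ of length $T$ is a segment $x_s,\dots,x_{s+T}$ with $x_t\in\Omega_t\cap B_z(r)$ for $t=s$ and for $s<t<s+T$.

**Lemma 1 (Passages).** *For sufficiently small $r$ and large $R$, and every $1\le j\le n$:*

*(a) Every passage satisfies $\sum_{s\le t<s+T}(|x_t|+\delta/|x_t|)\le C(r+1/R)$.*

*(b) If $x_s\in\mathcal C_j(1)$, then $|x_{s+T}|\ge ce^{\chi_jT}|x_s|$.*

*(c) Suppose that every point of $\Sigma\subset\Omega_s$ starts a passage of length $T$, and that the secants of $\Sigma$ lie in $\mathcal C_j(1)$. Then the set $\Sigma'$ of endpoints has its secants in $\mathcal C_j(2)$, and $\mathrm{vol}_j(\Sigma')\asymp e^{\Lambda_jT}\mathrm{vol}_j(\Sigma)$.*

*Proof.* Along a passage,

$$
|x_{t+1}-Ax_t|\le C(|x_t|^2+\delta)\le C(r+1/R)|x_t| .
$$

While the stable component of $x_t$ is larger than the unstable one, it shrinks by a fixed factor at each step. Once the unstable component is at least as large, it remains so and grows by a fixed factor. Summing the two geometric phases proves (a).

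Now let $\xi_t$ be $x_t$ itself, a difference of two simultaneous passages, or a tangent vector along a passage. By (8) and (a),

$$
\xi_{t+1}=(A+E_t)\xi_t,\qquad\sum_t\|E_t\|\le C(r+1/R).
$$

If $\xi_t\in\mathcal C_j(2)$, then

$$
|\pi_j\xi_{t+1}|\ge(e^{\chi_j}-3\|E_t\|)|\pi_j\xi_t|,
$$

$$
|(I-\pi_j)\xi_{t+1}|\le e^{\chi_j}|(I-\pi_j)\xi_t|+3\|E_t\||\pi_j\xi_t| .
$$

The slope $|(I-\pi_j)\xi_t|/|\pi_j\xi_t|$ therefore increases by at most $C\|E_t\|$ per step. If it starts at most $1$, it stays below $2$. Multiplying the first inequality over $t$ proves (b). It also shows that the endpoint map is injective on $\Sigma$.

The set $\Sigma$ lies in a $1$-Lipschitz graph over the first $j$ coordinates. On its transported tangent planes, step $t$ acts in these coordinates as $\mathrm{diag}(e^{\chi_1},\dots,e^{\chi_j})+O(\|E_t\|)$. The total Jacobian is thus comparable to $e^{\Lambda_jT}$. The maps $f_t$ are $C^1$ near alive states, so the area formula proves (c). ∎

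**Lemma 2 (Sojourns).** *There are $r'<r/2$ and $M$ with the following property for small $\delta$. Let a sojourn at $z$ begin when the orbit enters $B_z(r')$ and end when it next leaves $B_z(r)$. After a sojourn at $z$, later sojourns occur only at strictly lower critical values. The wait before each sojourn is at most $M$ steps.*

*Proof.* Choose $\kappa>0$ below every nonzero gap between critical values, with $\mathcal E-\mathcal E\circ f\ge\kappa$ on $\mathcal K\setminus\bigcup_zB_z(r)$. Choose $r'$ so that $|\mathcal E-\mathcal E(z)|<\kappa/8$ on each $B_z(r')$. For small $\delta$:

- a step from $B_z(r')$ ends below $\mathcal E(z)+\kappa/4$;
- a step from outside all the balls of radius $r'$ lowers $\mathcal E$ by a fixed amount;
- a step from outside all the balls of radius $r$ lowers $\mathcal E$ by at least $\kappa/2$.

The second property bounds the waits. The first two make both sets $\{\mathcal E<\mathcal E(z)\pm\kappa/4\}$ forward invariant. Since $r$ is small, an orbit leaving $B_z(r)$ lands outside all the balls of radius $r$. One step later, it is below $\mathcal E(z)-\kappa/4$. ∎

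By Lemmas 1(a) and 2, every orbit is eventually stopped. Hence $P_{\rm fail}$ is at most the probability of being stopped at a saddle.

For a closed cone $\mathcal D$, define

$$
[S]_{j,\mathcal D}=\sup\{\mathrm{vol}_j(\Sigma):\ \Sigma\subset S,\ \text{all secants of }\Sigma\text{ lie in }\mathcal D\}.
$$

In the coordinates at a given saddle, write $[S]_j$ when $\mathcal D=\mathcal C_j(2)$. A ball $S$ of radius $a$ has $[S]_j\le Ca^j$.

Fixing coordinates $j+1,\dots,n$ slices $\Omega_s$ into sets with secants in $\mathcal C_j(1)$. So (9), Fubini's theorem and Lemma 1(c) give

$$
\mathbb P(\text{a passage of length }T\text{ starts at time }s\text{ and ends in }S)\le Ce^{Cs-\Lambda_jT}[S]_j .\tag{10}
$$

### Proof of Theorem 1(a)

At each saddle, apply (10) with $j$ equal to the index, so that $\Lambda_j>0$. Let $U\ge1$ and let $K$ be a large constant. Sum (10) over $s$. Outside an event of probability $Ce^{-cU}$, every passage at a saddle starting at time $s$ has length at most $U+Ks$. By Lemma 2, every sojourn up to the stopping time then starts by time $C_1U$.

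Next apply (10) with $S=B_d(R\delta)$, and sum over $T$ and $s\le C_1U$. Stopping at a saddle in one of these sojourns has probability at most $Ce^{C_2U}\delta$. This also covers stopping at time zero, which has probability $O(\delta^n)$. Taking $U=\log(1/\delta)/(2C_2)$ completes the proof. ∎

### Proof of Theorem 1(b)

Place a saddle $d$ at the origin, and let $H$ be its Hessian. Write $x^-$ for the component of a state in the modes with $\lambda_i<0$.

**Lemma 3 (Capture).** *Let $\eta\le\eta_0$. For every $R'$ there is $\varepsilon'>0$ with the following property. If $\rho\le\varepsilon'$ and $\sigma\le\varepsilon'\rho$, then any SAM orbit that reaches $\{|x|\le R'\rho,\ |x^-|\le\varepsilon'\rho\}$ is trapped at $d$.*

*Proof.* Put $\lambda=\min_i|\lambda_i|$ and

$$
\tilde w=w-\tfrac{\gamma h}{1-\gamma}v,\qquad Y=H\tilde w/\rho .
$$

By (4), $\tilde w'=\tilde w-hG_t(w)$. In this proof, $K$ and the $O(\cdot)$ constants depend only on $L,\lambda,\gamma$. The terms $o(1)$ tend to zero with $\rho$ and $\sigma/\rho$, uniformly for bounded $Y$.

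For small $h$, (6) gives $|w-\tilde w|\le Kh(|\tilde w|+\rho)$. Taylor expansion then gives

$$
\nabla\ell_t(w)/\rho=Y+O(h(|Y|+1))+o(1),
$$

$$
G_t(w)/\rho=Y+Hu_t+O(h(|Y|+1))+o(1).
$$

If $|Y|\le\lambda/4$, it follows that $|Y'|\le|Y|+Kh+o(1)<\lambda/2$. If $|Y|\ge\lambda/4$, put $\hat Y=Y/|Y|$. Then $u_t=\hat Y+O(h)+o(1)$, and

$$
|Y'|\le|Y|-h\big(\langle\hat Y,HY\rangle+|H\hat Y|^2\big)+Kh^2|Y|+o(1).\tag{11}
$$

For $|Y|\le\lambda/2$, the bracket is at least $|H\hat Y|(|H\hat Y|-|Y|)\ge\lambda^2/2$. So $\{|Y|\le\lambda/2\}$ is forward invariant for small $h$. In this set, $|w|\le\rho$.

Suppose now that $|Y|\ge\lambda/2$ and that $|x^-|/\rho$ is small. The bracket is then at least $3\lambda|Y|/4$, so $|Y'|\le(1-h\lambda/2)|Y|$. The required bound on $h$ does not depend on $R'$, and the conditions on $h$ so far define $\eta_0$.

In the same range, $|\nabla\ell_t(w)|\ge\lambda\rho/4$. Hence $|(x')^-|/\rho\le C|x^-|/\rho+o(1)$. The number of contracting steps needed to reach $|Y|\le\lambda/2$ is bounded in terms of $R'$ and $h$. If $\varepsilon'$ is small enough, $|x^-|/\rho$ stays small throughout these steps. ∎

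If $D(d)=n$, Lemma 3 traps a ball of initial weights of radius $c\rho$, which gives the bound. Otherwise let $J$ be the first index with $\Lambda_J<0$, and put $\chi=\chi_J<0$.

We will choose a large $R_1$, followed by small $r_0\le1/R_1$ and $\varepsilon\le1$. Let $T$ be the largest integer with $R_1\rho e^{-\chi T}\le r_0$. For sequences, put

$$
\|x\|=\max_{0\le t\le T}e^{\chi(T-t)}|x_t|.
$$

Consider $x_{t+1}=Ax_t+q_t$ with zero initial momentum and boundary data

$$
\pi_Jx_T=b,\qquad(x_0^{J+1},\dots,x_0^n)=a .
$$

Solve the first $J$ coordinates backward and the others forward. Zero initial momentum makes each fast coordinate of $x_0$ a fixed multiple of the other coordinate of its mode. Since $\chi_i\ge\chi$ for $i\le J$ and $\chi_i\le\chi$ for $i>J$, variation of constants gives

$$
\|x\|\le C\Big(|b|+e^{\chi T}|a|+\sum_{t<T}e^{\chi(T-t)}|q_t|\Big).\tag{12}
$$

The same bound holds for each mode separately.

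Let $b^*$ be $R_1\rho$ times the $J$-th unit vector, and let $x^*$ be the solution for $(b,a,q)=(b^*,0,0)$. Then $x_t^*\in\mathcal H$ and $|x_t^*|\asymp R_1\rho e^{-\chi(T-t)}$. Take any data with

$$
|b-b^*|\le\varepsilon\rho,\qquad e^{\chi T}|a|\le\varepsilon\rho .
$$

Map a sequence $x$ to the solution with forcing $q_t=f_t(x_t)-Ax_t$. On the ball $\|x-x^*\|\le C_1\rho$, with $R_1$ large relative to $C_1$, we have

$$
|w_t|\asymp|x_t|\asymp R_1\rho e^{-\chi(T-t)}.
$$

In particular $\nabla\ell_t(w_t)\ne0$, so the map is continuous. Since $|q_t|\le C(|x_t|^2+\rho)$, the sum in (12) is at most $C(R_1r_0+1)\rho\le2C\rho$. Thus the ball maps into itself for some $C_1$ independent of $R_1$.

Brouwer's theorem gives a SAM orbit with the prescribed data. It is a passage if $R_1$ is large relative to $R$ and $r_0$ is small.

On this orbit, $|u_t^-|\le C(|x_t^-|+|x_t|^2+\sigma)/|x_t|$, and hence

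$$
|q_t^-|\le C\big(|x_t|^2+\sigma+\rho|x_t^-|/|x_t|\big).
$$

The $J$-th mode has positive curvature. Applying (12) to the negative modes therefore yields

$$
\|x^-\|\le C(\varepsilon\rho+R_1r_0\rho+\sigma)+\frac C{R_1}\|x^-\| .
$$

Fix $R_1$ large enough to absorb the last term. Then choose $\varepsilon$, $r_0$ and $\sigma/\rho$ so small that Lemma 3 applies to $x_T$, with $R'=CR_1$.

For fixed $a$, let $\Sigma_a$ be the set of all initial states with these coordinates that start a passage of length $T$ ending in the capture set of Lemma 3. Its secants lie in $\mathcal C_J(1)$. The projections of its endpoints cover a $J$-dimensional ball of radius $\varepsilon\rho$. Since $e^{\chi T}\asymp\rho$, Lemma 1(c) gives

$$
\mathrm{vol}_J(\Sigma_a)\ge c\rho^Je^{-\Lambda_JT}\ge c\rho^{J+\Lambda_J/|\chi_J|}=c\rho^{D(d)} .
$$

The parameter $a$ ranges over a ball of radius $\varepsilon\rho e^{-\chi T}\asymp1$. We may assume that $r$ was chosen so that the initial density is bounded below in $B_d(r)$. Integrating over $a$, and choosing $d$ with $D(d)=D$, proves the claim. ∎

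### Proof of Theorem 2

We use three standard facts about hyperbolic fixed points (Palis and de Melo, 1982; Shub, 1987). The *exponent* of a sequence $\xi_t$ is $\limsup t^{-1}\log|\xi_t|$.

- **(F1) Dichotomy.** Let $\xi_{t+1}=A_t\xi_t$ with invertible $A_t\to A$, and suppose that $\chi_j>\chi_{j+1}$ or $j=N$. The initial vectors with exponent below $\chi_j$ form a subspace of codimension $j$. A closed cone meeting this subspace only at $0$ is mapped into $\mathcal C_j(1/2)$ at all large times.
- **(F2) Strong stable manifolds.** Under (T1), $W^j(d)$ is a smooth immersed manifold. Its tangent space at $y$ is the subspace in (F1) for $A_t=Df(f^t(y))$.
- **(F3) Linear Lambda Lemma.** If $d'$ has index $k'$ and $y\in W^u(d')$, then the cones $Df^m(f^{-m}(y))\,\mathcal C_{k'}(2)$ shrink to $T_yW^u(d')$ as $m\to\infty$.

We also need two elementary observations.

*Slicing.* Let $F'\subset F$ be subspaces of codimensions $i\ge j$. Let $\mathcal D$ be a closed cone with $\mathcal D\cap F'=\{0\}$. Then there is a closed cone $\mathcal D'$ with $\mathcal D'\cap F=\{0\}$ such that

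$$
[S]_{i,\mathcal D}\le C[S]_{j,\mathcal D'}\qquad(S\subset\mathcal K).\tag{13}
$$

To prove this, choose a complement $V$ of $F$ and put $\mathcal D'=\mathcal D\cap(V\oplus F')$. The quotient map by $F'$ is uniformly bi-Lipschitz on sets with secants in $\mathcal D$. Apply Fubini's theorem in the quotient, along translates of $V$.

*Tracking.* Fix a finite $f$-orbit segment of length $m$ that avoids $Z$. An alive SAM segment that starts or ends near it stays near it. By (8), the $m$-step SAM map acts on secants there as $Df^m+o(1)$, as the neighborhood shrinks and $\delta\to0$. So this map is uniformly bi-Lipschitz, and it transports cones as $Df^m$ does, up to an arbitrarily small angle.

We prove the following two statements for each saddle $d$, by induction in order of decreasing loss. Let $k$ be the index of $d$.

- **(I)** There is a neighborhood $O_d$ of $d$ such that $\sum_t\mu_t(S_t)\le C\sup_t[S_t]_k$ for all sets $S_t\subset O_d\cap\Omega_t$.
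- **(II)** The probability of being stopped at $d$ is at most $C\delta^{D(d)}$.

**Step 1: the incoming distribution.** Let $k\le j\le n$, let $y\in W^j(d)\setminus\{d\}$, and put $F=T_yW^j(d)$. We claim that there are a neighborhood $N_y$ of $y$ and a closed cone $\mathcal D$ with $\mathcal D\cap F=\{0\}$ such that

$$
\sum_s\mu_s(S_s)\le C\sup_s[S_s]_{j,\mathcal D}\qquad(S_s\subset N_y\cap\Omega_s).\tag{14}
$$

We first choose an integer $m$ and treat the terms with $s\ge m$. If $f^{-m}(y)\notin\mathcal K$ for some $m$, these terms vanish for small $N_y$ and $\delta$.

Otherwise, $y\in W^u(d')$ for a saddle $d'$ of higher loss. Let $k'$ be its index. By (T2), some subspace $F'\subset F$ is a complement of $T_yW^u(d')$. Choose a closed conical neighborhood $\mathcal D_1$ of $T_yW^u(d')$ that meets $F'$ only at $0$. By (F3), we can choose $m$ so that $f^{-m}(y)$ lies in the interior of $O_{d'}$ and $Df^m$ carries $\mathcal C_{k'}(2)$ strictly inside $\mathcal D_1$.

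Pull each $S_s$ back $m$ steps along the alive orbits, and apply (I) at $d'$. Tracking gives

$$
\sum_{s\ge m}\mu_s(S_s)\le C\sup_s[S_s]_{k',\mathcal D_1}.
$$

Now (13) puts this bound in the form (14).

For the finitely many terms with $s<m$, (9) gives $\mu_s(S_s)\le C[S_s]_{n,\mathcal H}$. Let $F''\subset F$ consist of the tangent vectors at $y$ with exponent below $\chi_n$. It has codimension $n$. If $\gamma=0$, it is $\{0\}$. If $\gamma>0$, its vectors have exponent at most $\chi_{n+1}<\frac12\log\gamma$, so (7) gives $\mathcal H\cap F''=\{0\}$. Thus (13) applies again. Taking the union of the resulting cones proves (14).

**Step 2: passages through $d$.** A sojourn at $d$ that starts at a positive time starts in a fixed compact annulus $\{cr'\le|x|\le r'\}$. To each point $y$ of this annulus we assign a neighborhood $N_y$.

Suppose first that the $f$-orbit of $y$ leaves the closure of $B_d(r)$. For small $N_y$, sojourns starting in $N_y$ have bounded length and stay a fixed distance from $d$.

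Otherwise $y\in W^s(d)$. Let $j_*\le n$ be the largest index with $y\in W^{j_*}(d)$. Apply Step 1 for each $j\in[k,j_*]$. By (F1) and (F2), for large $m_y$ the map $Df^{m_y}(y)$ carries each resulting cone into the corresponding $\mathcal C_j(1/2)$.

Shrink $N_y$. Use tracking for the first $m_y$ steps, during which the orbit stays a fixed distance from $d$, and use Lemma 1(c) afterward. For $T\ge m_y$, $j\in[k,j_*]$ and arbitrary sets $S_t$, (14) then gives

$$
\sum_s\mathbb P\big(x_s\in N_y\text{ starts a passage of length }T\text{ ending in }S_{s+T}\big)\le Ce^{-\Lambda_jT}\sup_t[S_t]_j .\tag{15}
$$

If $j_*<n$, apply (F1) also to the sequence $f^t(y)-d$, which solves a linear recursion with coefficients tending to $A$. Its exponent is at least $\chi_{j_*+1}$. We may therefore choose $m_y$ and $N_y$ so that $x_{s+m_y}\in\mathcal C_{j_*+1}(1)$. By Lemma 1(b), stopping after $T$ steps then requires

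$$
\delta e^{-\chi_{j_*+1}T}\ge c.\tag{16}
$$

Cover the annulus by finitely many of the $N_y$.

**Step 3: proof of (I).** Choose $O_d\subset B_d(r')$ to avoid the short sojourns and the initial $m_y$-step segments from Step 2. By Lemma 2, every alive visit to $O_d$ ends a passage that began at the start of the unique sojourn at $d$. Apply (15) with $j=k$, or (10) if the sojourn starts at time zero. Since $\Lambda_k>0$, the sum over $T$ converges. This proves (I).

**Step 4: proof of (II).** Put $a_i=\delta e^{-\chi_iT}$. These numbers increase with $i$, and $a_i<1$ for $i\le k$. Take $S_t=B_d(R\delta)$ in (15). The probability of entering through $N_y$ and being stopped $T$ steps later is at most

$$
C\min_{k\le j\le j_*}\prod_{i\le j}a_i=C\prod_{i\le j_*}\min\{1,a_i\}.
$$

If this probability is nonzero, (16) bounds the remaining $a_i$ from below. So the probability is at most $C\psi(T)$, where

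$$
\psi(T)=\prod_{i=1}^n\min\{1,\delta e^{-\chi_iT}\}.
$$

By (10), the same bound holds for a sojourn starting at time zero. Stopping at time zero has probability $O(\delta^n)=O(\psi(0))$.

By (3), the maximum of $\psi$ over real $T\ge0$ is $\delta^{D(d)}$. The function $\log\psi$ is concave and piecewise linear, with slopes $-\Lambda_n,\dots,-\Lambda_k$. These slopes are nonzero by (T1), and the last is negative. Hence $\psi$ decays geometrically away from its maximum, at rates independent of $\delta$. Thus $\sum_T\psi(T)\le C\delta^{D(d)}$, which proves (II).

Summing (II) over the saddles proves the upper bound. Theorem 1(b) supplies the lower bound. ∎

### Proof of Proposition 1

Condition (T1) is open. Given (T1), compact pieces of the invariant manifolds vary continuously in $C^1$ with the loss. So (T2) is a countable intersection of open conditions, and it suffices to prove density.

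Adding small cut-off quadratic forms at the saddles moves their Hessian eigenvalues freely. Each $\chi_i$ is strictly monotone in $\lambda_i$, so we can arrange (T1).

Next consider an $f$-orbit connecting two distinct saddles. For any two bounded two-sided orbits, iterating (5) from the distant past gives $Q\le0$. We use this twice.

- Comparing the orbit with its time shifts shows that its weights $w_t$ are pairwise distinct. Otherwise the orbit would be periodic.
- Comparing it with the fixed points gives $|w_t-w_{t-1}|\le\frac12\mathrm{dist}(w_t,Z)$.

Let $\Delta$ be the smallest distance between critical points. At a step where the nearest critical point changes, both weights are at distance at least $\Delta/6$ from $Z$. Thus two consecutive weights lie outside the closure of the $\Delta/10$-neighborhood $O$ of $Z$.

Take a large ball containing the weights of $\mathcal K$. For each rational ball in it whose double avoids $\overline O$, take the coordinate functions multiplied by a cutoff that equals one on the rational ball and is supported in its double. Enumerate these functions as $\varphi_i$, and scale them so that $\|\varphi_i\|_{C^i}\le1$.

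For $\vartheta$ in a small ball of summable sequences, let $f_\vartheta$ be the map associated with $\ell+\sum_i\vartheta_i\varphi_i$. It is jointly smooth in $(\vartheta,x)$. The critical points do not depend on $\vartheta$, and neither do the local invariant manifolds with weights in $O$.

Fix $d'\ne d$, $j$ and $T$, and consider

$$
(\vartheta,x)\longmapsto f_\vartheta^T(x),\qquad x\in W^u_{\rm loc}(d').
$$

A preimage of $W^j_{\rm loc}(d)$ determines a connecting orbit. We can vary the gradient arbitrarily at two consecutive weights $w_t,w_{t+1}\notin\overline O$ without changing it near the other weights of this orbit. To first order, this moves $(w_{t+1},w_{t+2})$ arbitrarily, and hence moves $x_{t+2}$ arbitrarily. The later steps are diffeomorphisms. So the displayed map is a submersion at every such preimage.

The transversal density theorem (Abraham and Robbin, 1967) states that if a smooth family of maps on a second countable finite-dimensional manifold, parametrized by an open subset of a separable Banach space, is jointly transverse to a submanifold, then its members are transverse for a residual set of parameters. Intersecting these sets over $d',d,j,T$ gives arbitrarily small $\vartheta$ for which (T2) holds. ∎

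### Proof of Corollary 1

Equation (2) reads $e^\chi+\gamma e^{-\chi}=1+\gamma-\eta\lambda$. Differentiating gives $\partial_\gamma\chi=\chi\,\omega(\chi)$, where

$$
\omega(\chi)=\frac{(1-e^{-\chi})/\chi}{e^\chi-\gamma e^{-\chi}} .
$$

On the range $e^\chi>\sqrt\gamma$, the numerator is positive and decreasing, and the denominator is positive and increasing. So $\omega$ is strictly decreasing.

Suppose that $D(d)<n$ at some $\gamma$, and hold the corresponding $J$ fixed. By (3), the function $J-1+\Lambda_{J-1}/|\chi_J|$ bounds $D(d)$ from above at every momentum, with equality at $\gamma$. Summation by parts gives its derivative as

$$
\frac1{|\chi_J|}\sum_{i<J}\chi_i\big(\omega(\chi_i)-\omega(\chi_J)\big)=\frac1{|\chi_J|}\sum_{i<J}\Lambda_i\big(\omega(\chi_i)-\omega(\chi_{i+1})\big).
$$

Every term on the right is nonpositive, and the term $i=k$ is negative. Since $D(d)$ is continuous in $\gamma$ and at most $n$, it is nonincreasing, and strictly decreasing where it is below $n$. These properties pass to the minimum over the saddles.

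Finally, $\chi_i=-\eta\lambda_i/(1-\gamma)+O(\eta^2)$. Rescaling $\tau$ in (3) shows that $D(d)\to\min_{\tau\ge0}\sum_i(1-\tau\lambda_i)_+$. ∎

### Proof of Theorem 3

Both parts reduce to a planar statement. Write $w=(a,b)$.

**Lemma 4 (Width of the captured band).** *Let $\gamma=\sigma=0$ and $\eta\le\eta_0$. Let $\ell(a,b)$ satisfy items 1 and 2 of Assumption 1 and be even in $b$. Let $d$ be an index-one saddle on the axis $b=0$, unstable in the $b$ direction, and put $\beta=1+\chi_1/|\chi_2|$. Let $I$ be a compact subset of the axis contained in $W^s(d)\setminus\{d\}$.*

*There are $c_1,C_1>0$ with the following property for small $\rho$. An orbit starting at $(a,b)$ with $(a,0)\in I$ and $|b|\le c_1$ has a sojourn at $d$. It is trapped at $d$ if $|b|\le c_1\rho^\beta$. It is not stopped at $d$ if $|b|\ge C_1\rho^\beta$.*

*Proof.* By compactness, the orbit reaches a fixed annulus in $B_d(r')$ after a bounded number of steps. Restart time there, with coordinates centered at $d$.

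SAM commutes with the reflection $b\mapsto-b$. Apply (8) to the orbit and its mirror image. The initial steps change $b$ by a factor bounded above and below. Each step of the passage multiplies it by $e^{\chi_1}+O(|x_t|+\rho/|x_t|)$. By Lemma 1(a) and (b),

$$
|b_t|\asymp|b|e^{\chi_1t},\qquad|x_t|\ge ce^{\chi_2t}.
$$

Stopping at time $T$ therefore requires both $e^{\chi_2T}\le C\rho$ and $|b|e^{\chi_1T}\le C\rho$. Together these force $|b|\le C\rho^\beta$.

Conversely, let $|b|\le c_1\rho^\beta$, and put $T_*=\lceil\log(1/\rho)/|\chi_2|\rceil+C_2$ for a large integer $C_2$. During the passage and up to time $T_*$, we have $|b_t|\le Cc_1\rho$. For small $c_1$, the stable coordinate thus dominates while the orbit is alive. It is multiplied by $e^{\chi_2}+O(|x_t|+\rho/|x_t|)$ at each step. By Lemma 1(a), the orbit is stopped by time $T_*$. At that time $|x^-|\le Cc_1\rho$, so Lemma 3 applies if $c_1$ is small. ∎

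The planar losses below are quartic polynomials with positive definite leading part. Compose each with a smooth function of positive derivative that is the identity up to a high level and grows as a square root at infinity. This bounds the Hessian, creates no critical points, and leaves the orbits under study unchanged.

**Part (a).** Take

$$
\ell(a,b)=\tfrac\theta4(a^2-1)^2+\tfrac12b^2\big(1-(1+\theta)a^2\big)+\tfrac2\theta b^4 .
$$

This is a strictly convex quadratic function of $(a^2,b^2)$. Hence its critical points off the axes are nondegenerate minima, and there are at most four. The remaining critical points are the origin, with Hessian $\mathrm{diag}(-\theta,1)$, and $(\pm1,0)$, with Hessian $\mathrm{diag}(2\theta,-\theta)$.

Consider initial points with $a_0\in[\rho^{2\theta}/2,\rho^{2\theta}]$ and $b_0\in[r'/4,r'/2]$. They have probability at least $c\rho^{2\theta}$. The loss is even in both variables. The mirror argument therefore shows that, during the passage at the origin,

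$$
a_t\asymp a_0(1+\eta\theta)^t,\qquad b_t\asymp(1-\eta)^t .
$$

Since $a_t\gg\rho$, the orbit is not stopped. It exits with $a\in[r/2,2r]$. Because $|\log(1-\eta)|/\log(1+\eta\theta)\ge1/\theta$, it then has $|b|\le C\rho^2$.

At $(1,0)$ we have

$$
\beta=1+\frac{\log(1+\eta\theta)}{|\log(1-2\eta\theta)|}\le\frac32 .
$$

So Lemma 4 traps the orbit there for small $\rho$.

**Part (b).** Gaussian moment identities give

$$
\ell(w)=\tfrac14\big(3|w|^4-2|w|^2-4\langle w,w^*\rangle^2+3\big).
$$

Both algorithms stay in the plane spanned by $w_0$ and $w^*$. In this plane, put $b=\langle w,w^*\rangle$ and let $a$ be the orthogonal coordinate, with $a_0=\sqrt{1-b_0^2}$. The planar gradient is

$$
\nabla\ell=\big((3|w|^2-1)a,\ (3|w|^2-3)b\big),
$$

which does not depend on $n$. The critical points are a maximum at the origin, minima at $(0,\pm1)$, and saddles at $(\pm1/\sqrt3,0)$ with Hessian $\mathrm{diag}(2,-2)$.

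Under gradient descent with $b_0\ne0$, the ratio $|a|/|b|$ never increases. So the orbit cannot converge to either of the two saddles. It cannot converge to the origin either, because the origin is a repeller of a diffeomorphism. It therefore converges to $\pm w^*$.

Apply Lemma 4 with $d=(1/\sqrt3,0)$ and $I=[0.9,1]\times\{0\}$. For small $\rho$ there are three cases.

- If $|b_0|\le c_1\rho^\beta$, SAM is trapped.
- If $C_1\rho^\beta\le|b_0|\le c_1$, SAM completes a sojourn at $d$. By Lemma 2, it is then stopped at a minimum.
- If $|b_0|\ge c_1$, compactness and $|f_t-f|\le C\rho$ show that SAM follows gradient descent into the ball $B_z(r')$ around a minimum.

Hence

$$
\mathbb P(|b_0|\le c_1\rho^\beta)\le P_{\rm trap}\le P_{\rm fail}\le\mathbb P(|b_0|\le C_1\rho^\beta).
$$

The density of $b_0$ is proportional to $(1-b^2)^{(n-3)/2}$. Thus $\mathbb P(|b_0|\le t)\asymp\min\{1,\sqrt n\,t\}$, uniformly in $n\ge2$. This proves the two-sided bound. Finally, $\mathbb E\,b_0^2=1/n$, so Markov's inequality gives $P_{\rm trap}\ge1-1/(c_1^2n\rho^{2\beta})$. ∎
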